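# Sharp Stability Bounds for Forecasting Non-Mixing Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case excess risk of weighted regularized empirical risk minimization, with a convex Lipschitz loss, on one path of a stochastic process whose conditional risks vary little over time. We assume no stationarity, no mixing and no bound on the dimension. The answer is the classical stability bound with each sample weight replaced by its hazard rate, so it depends on the order of the weights. We prove upper bounds in expectation and with high probability, and a matching lower bound for every weight vector. Uniform weights, sliding windows and exponential forgetting all lose a logarithmic factor, even at zero discrepancy. Weights that decrease linearly toward the present remove this factor and are optimal, including the leading constant. A discrepancy $\Delta$ costs at least order $\Delta\log(1/\Delta)$ under any weights and any regularization parameter. We also show that the stability bound stated by Kuznetsov and Mohri (2018) does not hold.

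## 1. Introduction

A common way to forecast a time series is to assign weights to past observations and minimize the weighted loss plus a quadratic penalty. For independent data, this algorithm is analyzed through uniform stability (Bousquet and Elisseeff, 2002). Stability yields dimension-free guarantees even for convex problems in which uniform convergence fails (Shalev-Shwartz et al., 2010). The high-probability bounds were sharpened by Feldman and Vondrák (2019), Bousquet et al. (2020) and Klochkov and Zhivotovskiy (2021), and Nguyen-Cung and Nguyen (2026) gave logarithm-free versions.

Extensions to dependent data mostly rely on mixing. Mohri and Rostamizadeh (2010) and Fu et al. (2023) proved stability bounds for stationary mixing sequences, and Agarwal and Duchi (2013) treated stable on-line algorithms. Hanneke and Yang (2019) and Brock and Nagler (2026) allow non-stationarity, but require mixing and a hypothesis set of bounded complexity.

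Kuznetsov and Mohri (2018) proposed to dispense with mixing. They measure risk conditionally on the observed path and compare past and future conditional risks through a *discrepancy*. Their main bounds use sequential complexities (Rakhlin et al., 2015), and so need uniform convergence. They also state a stability bound, in which dependence costs nothing beyond the discrepancy. However, that bound is false, as we show in Section 2. This leaves a basic question open: *when the discrepancy is small, what does dependence cost a regularized learner, and which weights make the cost smallest?*

We answer this question for every weight vector. Let the loss be convex and $G$-Lipschitz, let $\lambda$ be the regularization parameter, and let $\mathbf q$ be a probability vector of weights. Suppose that each past conditional risk is uniformly within $\Delta$ of the target risk. For independent data, the expected excess risk against a hypothesis of norm at most $\Lambda$ is bounded by
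$$
\lambda\Lambda^2+\frac{G^2}{\lambda}\sum_{t=1}^T q_t^2+2\Delta. \tag{1}
$$
For dependent data, with $\lambda\Lambda\le G/2$ and $9\lambda\Delta\le G^2$, we show that the worst case equals, up to universal constants,
$$
\lambda\Lambda^2+\frac{G^2}{\lambda}\,\Gamma(\mathbf q)+\Delta\log\frac{G^2}{\lambda\Delta},
\qquad
\Gamma(\mathbf q)=\min_{\epsilon>0}\Big\{\epsilon+\sum_{t=1}^T\frac{q_t^2}{\epsilon+\sum_{s>t}q_s}\Big\}. \tag{2}
$$

Unlike (1), formula (2) is not symmetric in the weights. An observation is costly when little weight comes after it. At zero discrepancy and with the best $\lambda$, uniform weights have worst-case excess risk $(\frac12+o(1))G\Lambda\sqrt{\log T/T}$. The optimal value is $(1+o(1))G\Lambda/\sqrt T$, and it is attained by giving the most recent observations the *least* weight.

The closest earlier results concern the last iterate of the subgradient method. That iterate also loses a logarithm (Shamir and Zhang, 2013; Harvey et al., 2019), which decaying step sizes remove (Jain et al., 2019; Zamani and Glineur, 2023; Defazio et al., 2023). The two constants above agree with those found there by Zamani and Glineur (2023). This is notable because our algorithm has no iterates, and with uniform weights it does not even see the order of the sample.

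Our upper bound compares the output with its own Doob martingale. We combine these comparisons by a weighted form of the suffix argument of Shamir and Zhang (2013), and obtain tails by the change of measure of Marton (1986). The lower bounds use the hidden coordinates of Shalev-Shwartz et al. (2010), with coefficients resembling those of Harvey et al. (2019).

Section 2 gives the definitions and two counterexamples. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 applies them to the choice of weights.

## 2. Preliminaries

The learner observes the first $T$ terms $\mathbf Z_1^T$ of a process $Z_1,\ldots,Z_{T+1}$ with values in a standard Borel space. The hypothesis set $H$ is a closed convex subset of a separable Hilbert space and contains $0$. The loss $L(h,z)$ is measurable, convex and $G$-Lipschitz in $h$, and $L(0,\cdot)$ is bounded. Let $\mathbf P_t$ be the conditional law of $Z_t$ given $\mathbf Z_1^{t-1}$. The *path-dependent risk* at time $t$ is the random function
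$$
\mathcal L_t(h)=\int L(h,z)\,d\mathbf P_t(z),
$$
and the goal is to make $\mathcal L_{T+1}$ small.

Given a fixed probability vector $\mathbf q$ and $\lambda>0$, the algorithm returns
$$
\widehat h=\operatorname*{argmin}_{h\in H}\ \sum_{t=1}^Tq_tL(h,Z_t)+\lambda\|h\|^2 .
$$
It is uniformly stable with coefficient $\beta=G^2\|\mathbf q\|_\infty/\lambda$: replacing one sample point changes $L(\widehat h,z)$ by at most $\beta$ for every $z$. The kernel algorithms of Kuznetsov and Mohri (2018, Section 5) are a special case, with $G=\sigma r$ for a $\sigma$-admissible loss and a kernel bounded by $r^2$.

By strong convexity, the objective at any $h\in H$ exceeds its minimum by at least $\lambda\|h-\widehat h\|^2$. Equivalently,
$$
\sum_{t=1}^Tq_t\big(L(\widehat h,Z_t)-L(h,Z_t)\big)\le 2\lambda\langle \widehat h,h-\widehat h\rangle
=2\lambda\langle h,h-\widehat h\rangle-2\lambda\|h-\widehat h\|^2. \tag{3}
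$$
Taking $h=0$ gives $\|\widehat h\|\le G/(2\lambda)$.

### 2.1 Discrepancy Measures

The discrepancy of Kuznetsov and Mohri (2018) and the *instantaneous discrepancies* are
$$
\operatorname{disc}(\mathbf q)=\sup_{h\in H}\Big(\mathcal L_{T+1}(h)-\sum_{t=1}^Tq_t\mathcal L_t(h)\Big),
\qquad
d_t=\sup_{h\in H}\big|\mathcal L_{T+1}(h)-\mathcal L_t(h)\big| .
$$
Their bounds use the first quantity, and their main algorithm uses estimates of the second. For a loss in $[0,M]$ and any $\beta$-stable algorithm with output $h$, their Section 5 asserts that, with probability at least $1-\delta$,
$$
\mathcal L_{T+1}(h)\le\sum_{t=1}^Tq_tL(h,Z_t)+\beta+\operatorname{disc}(\mathbf q)+2M\|\mathbf q\|_2\sqrt{2\log(2/\delta)}. \tag{4}
$$
They evaluate the empirical term at $Z_{t+1}$, which changes it by at most $M/T$ for uniform weights. The proof applies Azuma's inequality to terms that depend on the whole sample and are not martingale differences. The next two examples, both with uniform weights, show that the conclusion fails too.

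**Stability alone does not suffice, even if every $d_t$ is zero.** Let $Y_1,Y_2,\ldots$ be independent random signs, let $X_t=(Y_1,\ldots,Y_{t-1})$, and let $Z_t=(X_t,Y_t)$. A hypothesis $h\in[-1,1]^{T+1}$ predicts $h_t$ on inputs of length $t-1$ and incurs the loss $|h_t-y|/2$. Then $\mathcal L_t\equiv1/2$ for all $t$.

Let the algorithm set $h_s$ to the average of the $s$-th entries of the $T$ inputs, counting absent entries as zero. It is $(1/T)$-stable. On the sample it returns $h_s=(1-s/T)Y_s$ for $s\le T$, so its empirical loss is $1/4+1/(4T)$. This contradicts (4) for large $T$.

For the second example, call a random set $\omega\subseteq\mathbb N$ a *$p$-mask* if it omits, or *hides*, each integer independently with probability $p\in(0,1)$. Let $\Pi_\omega$ be the projection of $\ell^2$ onto the coordinates in $\omega$. Finitely many independent $p$-masks almost surely hide a common coordinate.

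**For regularized minimization, $\operatorname{disc}(\mathbf q)=0$ does not suffice.** Let $H$ be the unit ball of $\ell^2$, let $L(h,(\omega,y))=\|\Pi_\omega(h-y)\|$ with $\|y\|\le1$, and let $\lambda=1/8$. The first $3T/4$ points have independent $\frac13$-masks and $y=0$. The remaining points have $\omega=\mathbb N$ and $y=e_i$, where $i$ is the first coordinate hidden by all the earlier masks. Draw $Z_{T+1}$ from $\frac1T\sum_{t\le T}\mathbf P_t$, so that $\operatorname{disc}(\mathbf q)=0$.

The minimizer is a multiple $\alpha e_i$, and $\alpha$ minimizes $|\alpha-1|/4+\alpha^2/8$. Hence $\widehat h=e_i$. Its empirical loss is $0$, whereas $\mathcal L_{T+1}(\widehat h)=1/2$ and $\mathcal L_{T+1}(0)=1/4$. Here $\beta=8/T$ and $M=2$.

A valid guarantee must therefore use more than $\beta$ and more than $\operatorname{disc}(\mathbf q)$. Ours use (3) and the $d_t$.

### 2.2 Hazard Rates

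Let $Q_t=\sum_{s>t}q_s$, so that $Q_0=1$ and $Q_T=0$. The hazard rate of $\mathbf q$ at time $t$ is $q_t/Q_{t-1}$. For $\epsilon>0$, define
$$
S_\epsilon=\sum_{t=1}^T\frac{q_t^2}{Q_t+\epsilon},\qquad
D_\epsilon=\sum_{t=1}^T\frac{q_t\,d_t}{Q_{t-1}+\epsilon},\qquad
\rho_\epsilon^2=\sum_{t=1}^T\Big(\frac{q_t}{Q_t+\epsilon}\Big)^2 .
$$
The bounds for independent data involve $\sum_tq_t\cdot q_t$ and $\sum_tq_t\cdot d_t$. In $S_\epsilon$ and $D_\epsilon$, the first factor becomes a smoothed hazard rate. Note that $\Gamma(\mathbf q)=\min_\epsilon(\epsilon+S_\epsilon)$. We write $n=1/\|\mathbf q\|_2^2$ for the effective sample size.

**Lemma 1.** *The minimum defining $\Gamma(\mathbf q)$ is attained at some $\epsilon_*\in(0,1]$, where $\rho_{\epsilon_*}=1$ and $S_{\epsilon_*}\ge\Gamma(\mathbf q)/2$. Moreover, $\Gamma(\mathbf q)\ge1/n$. If $q_1\le\cdots\le q_T$, then $\Gamma(\mathbf q)\ge(1+\log n)/n$.*

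**Proof.** The function $\epsilon+S_\epsilon$ tends to infinity at both ends of $(0,\infty)$ and has derivative $1-\rho_\epsilon^2$. Thus it has a minimizer, at which $\rho_{\epsilon_*}=1$. The bounds $\rho_\epsilon\le1/\epsilon$ and $S_\epsilon\ge\epsilon\rho_\epsilon^2$ give $\epsilon_*\le1$ and $S_{\epsilon_*}\ge\epsilon_*$. Also, $S_\epsilon\ge\frac1{n(1+\epsilon)}\ge\frac1n-\epsilon$.

If $q_t$ is non-decreasing, then $q_t$ and $1/(Q_t+\epsilon)$ are similarly ordered. Chebyshev's sum inequality under the distribution $\mathbf q$ gives
$$
S_\epsilon\ge\frac1n\sum_{t=1}^T\frac{q_t}{Q_t+\epsilon}\ge\frac1n\int_0^1\frac{dy}{y+\epsilon}\ge\frac1n\log\frac1\epsilon .
$$
The minimum of $\epsilon+\frac1n\log\frac1\epsilon$ is $(1+\log n)/n$. ∎

Two examples will be used below. The *sliding window* of length $N$ is uniform on the last $N$ points. With $\epsilon=1/N$, it has $\epsilon+S_\epsilon\le(2+\log N)/N$.

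The *tapered window* of length $N$ puts weight $\frac{2k}{N(N+1)}$ on $Z_{T+1-k}$ for $1\le k\le N$. With $\epsilon=\frac2{N(N+1)}$, it has
$$
S_\epsilon=\frac4{N(N+1)}\sum_{k=1}^N\frac{k^2}{k^2-k+2}=\frac{4+o(1)}N,
\qquad \epsilon+S_\epsilon\le\frac6N, \tag{5}
$$
since the summands tend to $1$ and never exceed $8/7$.

## 3. Generalization Bounds

This section contains the upper bounds. They hold for every process, and the random quantity $D_\epsilon$ is evaluated on the realized path.

**Theorem 2.** *Fix $u\in H$ and $\epsilon>0$. For $x\ge0$, let*
$$
B(x)=\frac1{8\lambda}\Big(\sqrt{4\lambda^2\|u\|^2+G^2S_\epsilon}+G\sqrt\epsilon+G\sqrt{8\|\mathbf q\|_\infty\,x}\Big)^2 .
$$
*Then $\mathbb E[\mathcal L_{T+1}(\widehat h)-\mathcal L_{T+1}(u)]\le B(0)+2\,\mathbb E[D_\epsilon]$. Moreover, for any $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\mathcal L_{T+1}(\widehat h)-\mathcal L_{T+1}(u)\le B\big(\log\tfrac1\delta\big)+2D_\epsilon .
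$$

**Proof.** Let $A$ be an event determined by $\mathbf Z_1^T$, with probability $e^{-x}>0$. Let $\mathbb E'$ denote expectation under the law $\mathbb P'=\mathbb P(\cdot\mid A)$ of $\mathbf Z_1^T$. The functions $\mathcal L_t$ and $d_t$ keep their original meaning. We will show that
$$
\mathbb E'[\mathcal L_{T+1}(\widehat h)-\mathcal L_{T+1}(u)]\le B(x)+2\,\mathbb E'[D_\epsilon]. \tag{6}
$$
The first claim is the case $x=0$. For the second, let $A$ be the event that the stated inequality fails. The excess risk is bounded, so $D_\epsilon$ is bounded on $A$. If $\mathbb P(A)>\delta$, then $B(x)\le B(\log\frac1\delta)$, and (6) contradicts the definition of $A$.

*Step 1: the Doob martingale.* Let $\mathbf P'_t$ be the conditional law of $Z_t$ given $\mathbf Z_1^{t-1}$ under $\mathbb P'$, and let $\tau_t^2=\mathbb E'\|\mathbf P'_t-\mathbf P_t\|_{\mathrm{TV}}^2$. The relative entropy of $\mathbb P'$ with respect to $\mathbb P$ is $x$. By the chain rule and Pinsker's inequality,
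$$
\sum_{t=1}^T\tau_t^2\le x/2. \tag{7}
$$
Set $m_{-1}=u$ and $m_t=\mathbb E'[\widehat h\mid\mathbf Z_1^t]$ for $0\le t\le T$. These vectors lie in $H$, the vector $m_0$ is deterministic, and $m_T=\widehat h$. Define
$$
v_s^2=\mathbb E'\|m_s-m_{s-1}\|^2,\qquad V_k=\sum_{s=k+1}^Tv_s^2,\qquad \phi_k=\mathbb E'[\mathcal L_{T+1}(m_k)] .
$$
The increments are orthogonal. Hence $\mathbb E'\|m_t-m_k\|^2\le V_k$ for $-1\le k\le t\le T$, with equality when $t=T$.

*Step 2: comparing $\widehat h$ with $m_k$.* Fix $-1\le k\le T-1$ and take expectations in (3) with $h=m_k$. The term $\mathbb E'\langle m_k,m_k-\widehat h\rangle$ is zero for $k\ge0$, and is at most $\|u\|v_0$ for $k=-1$. Thus
$$
\sum_{t=1}^Tq_t\,\mathbb E'\big[L(\widehat h,Z_t)-L(m_k,Z_t)\big]\le2\lambda\|u\|v_0\mathbf 1_{k=-1}-2\lambda V_k. \tag{8}
$$
The terms with $t\le k$ are non-negative, by Jensen's inequality conditionally on $\mathbf Z_1^k$. For $t>k$, Jensen's inequality conditionally on $\mathbf Z_1^t$ and the Lipschitz property give
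$$
\mathbb E'[L(\widehat h,Z_t)]\ge\mathbb E'[L(m_t,Z_t)]\ge\mathbb E'[L(m_{t-1},Z_t)]-Gv_t. \tag{9}
$$
The function $z\mapsto L(m_{t-1},z)-L(m_k,z)$ is determined by $\mathbf Z_1^{t-1}$. It is bounded by $G\|m_{t-1}-m_k\|$ and vanishes if $t=k+1$. Replace $\mathbf P'_t$ by $\mathbf P_t$ in its conditional expectation, and then $\mathcal L_t$ by $\mathcal L_{T+1}$. By the Cauchy–Schwarz inequality,
$$
\mathbb E'\big[L(m_{t-1},Z_t)-L(m_k,Z_t)\big]\ge\phi_{t-1}-\phi_k-2\big(G\tau_t\sqrt{V_k}+\mathbb E'[d_t]\big)\mathbf 1_{t\ge k+2}. \tag{10}
$$
We substitute (9) and (10) into (8), and add the inequality $\epsilon(\phi_T-\phi_k)\le\epsilon G\sqrt{V_k}$. For $s>k$, the increment $\phi_s-\phi_{s-1}$ then appears with total coefficient $Q_s+\epsilon$. With $g_0=2\lambda\|u\|$ and $g_s=Gq_s$ for $s\ge1$, we obtain
$$
\sum_{s=k+1}^T(Q_s+\epsilon)(\phi_s-\phi_{s-1})
\le\sum_{s=k+1}^Tg_sv_s-2\lambda V_k+\epsilon G\sqrt{V_k}
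+2\sum_{t=k+2}^Tq_t\big(G\tau_t\sqrt{V_k}+\mathbb E'[d_t]\big). \tag{11}
$$

*Step 3: summing over $k$.* Let $w_{-1}=0$, let $w_s=1/(Q_s+\epsilon)$ for $0\le s\le T$, and let $c_k=w_{k+1}-w_k\ge0$. Then $\sum_{k<s}c_k=w_s$. Multiply (11) by $c_k$ and sum over $-1\le k\le T-1$. The left-hand side becomes $\phi_T-\phi_{-1}$, which is the left-hand side of (6).

Put $X^2=\sum_kc_kV_k=\sum_{s=0}^Tw_sv_s^2$. The terms containing $d_t$ sum to $2\,\mathbb E'[D_\epsilon]$. By Cauchy–Schwarz and $\sum_kc_k=1/\epsilon$,
$$
\sum_{s=0}^Tw_sg_sv_s\le X\sqrt{4\lambda^2\|u\|^2+G^2S_\epsilon},
\qquad
\epsilon G\sum_kc_k\sqrt{V_k}\le G\sqrt\epsilon\,X .
$$
Let $U_t=\sum_{k\le t-2}c_k\sqrt{V_k}$. The Hardy inequality of Lemma 9 (Appendix A) gives $\sum_tq_tU_t^2\le4X^2$. Together with (7), this yields
$$
2G\sum_{t=1}^Tq_t\tau_tU_t\le2G\sqrt{x/2}\,\sqrt{4\|\mathbf q\|_\infty X^2}=G\sqrt{8\|\mathbf q\|_\infty x}\;X .
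$$
Altogether,
$$
\phi_T-\phi_{-1}\le X\sqrt{8\lambda B(x)}-2\lambda X^2+2\,\mathbb E'[D_\epsilon].
$$
Maximizing over $X$ proves (6). ∎

It is often convenient to use the simpler estimates
$$
B(0)\le\lambda\|u\|^2+\frac{G^2(\epsilon+S_\epsilon)}{4\lambda},
\qquad
B(x)\le\frac32\lambda\|u\|^2+\frac{3G^2(\epsilon+S_\epsilon)}{8\lambda}+3\beta x. \tag{12}
$$
The comparator $u$ is fixed in advance. To compete with the minimizer of $\mathcal L_{T+1}$ over the hypotheses of norm at most $\Lambda$, take $u$ to minimize $\mathcal L_1$ over that set and add $2d_1$. For a window, one can first condition on the earlier observations, so that $d_1$ is the discrepancy at the start of the window.

For uniform weights, the stability term is $O(\beta(\log T+\log\frac1\delta))$, so the two logarithms add. The second is needed even for i.i.d. data. Indeed, let $1\le x\le T$, let $a=\frac G4\sqrt{x/T}$, and let $L(h,\xi)=a|h|-\frac G2\xi h$ on $\mathbb R$, where $\xi$ is a random sign. With probability at least $e^{-O(x)}$, the sample mean is at least $\sqrt{x/T}$. The excess risk over $u=0$ is then at least $a^2/(2\lambda)=\beta x/32$.

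Theorem 2 also yields a replacement for (4), which we prove in Appendix A.

**Corollary 3.** *Suppose that the loss takes values in $[0,M]$, and fix $\epsilon\in(0,1]$. For any $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\mathcal L_{T+1}(\widehat h)\le\sum_{t=1}^Tq_tL(\widehat h,Z_t)+\frac{3G^2(\epsilon+S_\epsilon)}{2\lambda}+18\beta\log\frac3\delta+12D_\epsilon+4d_1+M\|\mathbf q\|_2\sqrt{\frac12\log\frac3\delta}.
$$

For a tapered window, the second term is $O(\beta)$ by (5). Thus, when all $d_t$ vanish and $\delta$ is fixed, tapering restores (4) for $\widehat h$ up to constants.

## 4. Lower Bounds

We now show that the hazard rates cannot be avoided. Fix $G$ and $\Lambda$. Let $\mathcal E(\mathbf q,\lambda,\Delta)$ be the supremum of
$$
\mathbb E[\mathcal L_{T+1}(\widehat h)-\mathcal L_{T+1}(u)]
$$
over all hypothesis sets and losses as in Section 2, all $u\in H$ with $\|u\|\le\Lambda$, and all processes with $d_t\le\Delta$ almost surely for every $t$.

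Large values of $\lambda$ can be set aside. If $\lambda\Lambda>G/2$, the deterministic loss $\frac G2|h-\Lambda|$ on $\mathbb R$ gives $\widehat h=G/(4\lambda)<\Lambda/2$, and so
$$
\mathcal E(\mathbf q,\lambda,0)\ge G\Lambda/4. \tag{13}
$$

### 4.1 Zero Discrepancy

In the first construction, each observation pushes the minimizer along a coordinate that all observations so far have hidden. Only later observations can push back, and their total weight is $Q_t$.

**Theorem 4.** *Let $0\le\lambda\Lambda\le G$, $\epsilon>0$ and $p\in(0,1)$. For every $\mathbf q$, there are a loss, a comparator with $\|u\|=\Lambda$, and a process with $d_1=\cdots=d_T=0$ such that, almost surely,*
$$
\mathcal L_{T+1}(\widehat h)-\mathcal L_{T+1}(u)\ge\frac{\lambda\Lambda^2}2+(1-p)\,\frac{G^2-\lambda^2\Lambda^2}{8\lambda}\cdot\frac{S_\epsilon}{(1+\rho_\epsilon/2)^2}.
$$

**Proof.** Let $H=\mathbb R\oplus(\ell^2)^T$, with elements $h=(h_0,h_1,\ldots,h_T)$, and let $u=(\Lambda,0,\ldots,0)$. Set
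$$
b=\frac{\sqrt{G^2-\lambda^2\Lambda^2}}{1+\rho_\epsilon/2},\qquad a_j=\frac{b\,q_j}{2(Q_j+\epsilon)} .
$$
An observation consists of masks $\omega_1,\ldots,\omega_T$ and a vector $g\in H$ with $g_0=0$ and $\|g\|\le b$. The loss is
$$
L(h,z)=\lambda\Lambda\,|h_0-\Lambda|+\sum_{j=1}^Ta_j\|\Pi_{\omega_j}h_j\|-\langle g,h\rangle .
$$
It is convex, and its squared Lipschitz constant is at most $\lambda^2\Lambda^2+(b\rho_\epsilon/2+b)^2=G^2$.

Every observation carries fresh independent $p$-masks. For $t\le T$, let $i_t$ be the first coordinate of component $t$ that is hidden in all of $Z_1,\ldots,Z_t$. The vector $g$ of $Z_t$ has the entry $b\xi_t$ at that coordinate and is zero elsewhere, where $\xi_t$ is a fresh random sign. At time $T+1$, let $g=0$. Since $g$ always has conditional mean zero, for every $t\le T+1$,
$$
\mathcal L_t(h)=\lambda\Lambda\,|h_0-\Lambda|+\sum_{j=1}^Ta_j\,\mathbb E_\omega\|\Pi_\omega h_j\| .
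$$
Thus $d_t=0$ and $\mathcal L_{T+1}(u)=0$.

The objective separates over the components. Component $0$ has minimizer $\Lambda/2$ and contributes $\lambda\Lambda^2/2$ to the risk. In component $j\ge1$, setting the coordinates other than $i_j$ to zero increases no term. Hence $\widehat h_j=\alpha_je_{i_j}$, where $\alpha_j$ minimizes
$$
a_jW_j|\alpha|-b\,q_j\xi_j\alpha+\lambda\alpha^2,
$$
and $W_j$ is the total weight of the observations that do not hide this coordinate. By the choice of $i_j$, we have $W_j\le Q_j$, so $a_jW_j\le bq_j/2$. It follows that
$$
|\alpha_j|=\frac{bq_j-a_jW_j}{2\lambda}\ge\frac{bq_j}{4\lambda}.
$$
These components therefore contribute $(1-p)\sum_ja_j|\alpha_j|\ge(1-p)b^2S_\epsilon/(8\lambda)$ to the risk. ∎

Taking $\epsilon=\epsilon_*$ and letting $p\to0$, Lemma 1 gives
$$
\mathcal E(\mathbf q,\lambda,0)\ge\frac{\lambda\Lambda^2}2+\frac{G^2\,\Gamma(\mathbf q)}{48\lambda}
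\qquad\text{whenever }\lambda\Lambda\le G/2. \tag{14}
$$

When $\Lambda=0$, the empirical loss of $\widehat h$ in this construction is at most zero, so Theorem 4 also bounds the generalization gap from below. Moreover, $\|\widehat h\|\le G\|\mathbf q\|_2/(2\lambda)$. With uniform weights, $G=1$ and $\lambda=T^{-1/2}$, we may therefore restrict $H$ to the unit ball and shift the loss into $[0,2]$. The gap is then at least of order $\log T/\sqrt T$, while (4) would give $O(1/\sqrt T)$.

### 4.2 Positive Discrepancy

The second construction spends the discrepancy budget once for each scale of $Q_t$.

**Theorem 5.** *Let $0<9\lambda\Delta\le G^2$. For every $\mathbf q$,*
$$
\Delta\log\frac{G^2}{\lambda\Delta}\le8\,\mathcal E(\mathbf q,\lambda,\Delta)+\frac{G^2\,\Gamma(\mathbf q)}\lambda .
$$

**Proof.** Let $\eta=9\lambda\Delta/G^2\le1$, so that the left-hand side is $\Delta\log(9/\eta)$. If $\Gamma(\mathbf q)\ge\sqrt\eta$, then the last term is at least $9\Delta/\sqrt\eta\ge\Delta\log(9/\eta)$. We may thus assume that $\Gamma(\mathbf q)<\sqrt\eta$.

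Set $t_0=0$ and write $R_j=Q_{t_j}$. As long as $R_{j-1}\ge\eta$, let $t_j$ be the first time $t$ with $Q_t\le R_{j-1}/3$. This defines $J\ge1$ periods $(t_{j-1},t_j]$, and $R_J<\eta$.

We first bound $J$ from below. Since $\rho_{\epsilon_*}=1$ and $\epsilon_*\le\Gamma(\mathbf q)<\sqrt\eta$, we have $q_t\le Q_t+\sqrt\eta$ for all $t$. Hence
$$
R_{j-1}/3<Q_{t_j-1}\le2R_j+\sqrt\eta,
$$
which implies $R_{j-1}+\sqrt\eta\le6(R_j+\sqrt\eta)$. Iterating gives $1\le6^J\cdot2\sqrt\eta\le12^J\sqrt\eta$, and so $\log(9/\eta)\le8J$. It remains to show that $\mathcal E(\mathbf q,\lambda,\Delta)\ge J\Delta$.

Let $H=(\ell^2)^J$, $u=0$, $a_j=\sqrt{6\lambda\Delta/R_{j-1}}$ and $r_j=\Delta/a_j$. An observation consists of masks $\omega_j$ and targets $y_j$ with $\|y_j\|\le r_j$, and the loss is
$$
L(h,z)=\sum_{j=1}^Ja_j\|\Pi_{\omega_j}(h_j-y_j)\| .
$$
This loss is $G$-Lipschitz, because $\sum_ja_j^2\le(6\lambda\Delta/\eta)(1+\frac13+\frac19+\cdots)=G^2$.

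All masks are fresh independent $p$-masks. Let $i_j$ be the first coordinate of component $j$ that is hidden in all of $Z_1,\ldots,Z_{t_{j-1}}$. The target $y_j$ equals $r_je_{i_j}$ during period $j$ and is zero at all other times, including $T+1$. At each time, the targets are determined by the past and at most one is non-zero. Therefore $d_t\le\max_j a_jr_j=\Delta$.

With probability at least $1-JTp$, no $i_j$ is hidden at any time in $(t_{j-1},T]$. On this event, as in the previous proof, $\widehat h_j=\alpha_je_{i_j}$, where $\alpha_j$ minimizes
$$
a_j(R_{j-1}-R_j)\,|\alpha-r_j|+a_jR_j|\alpha|+\lambda\alpha^2 .
$$
At $\alpha=r_j$, the right derivative is positive, and the left derivative is at most $-a_jR_{j-1}/3+2\lambda r_j=0$. Hence $\alpha_j=r_j$, and $\mathcal L_{T+1}(\widehat h)=(1-p)J\Delta$. Since $\mathcal L_{T+1}\ge0=\mathcal L_{T+1}(u)$ on every path, the claim follows as $p\to0$. ∎

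We can now establish formula (2).

**Theorem 6.** *Let $\lambda\Lambda\le G/2$ and $0\le9\lambda\Delta\le G^2$. For every $T$ and every probability vector $\mathbf q$, up to universal constant factors,*
$$
\mathcal E(\mathbf q,\lambda,\Delta)\asymp\lambda\Lambda^2+\frac{G^2\,\Gamma(\mathbf q)}\lambda+\Delta\log\frac{G^2}{\lambda\Delta},
$$
*where the last term is zero if $\Delta=0$.*

**Proof.** The lower bound follows from (14) and Theorem 5. For the upper bound, apply Theorem 2 and (12) with $\epsilon=\epsilon_*+\lambda\Delta/G^2$. Then $\epsilon+S_\epsilon\le\Gamma(\mathbf q)+\lambda\Delta/G^2$. Also, $D_\epsilon=0$ if $\Delta=0$, and otherwise
$$
D_\epsilon\le\Delta\int_0^1\frac{dy}{y+\epsilon}\le\Delta\log\Big(1+\frac{G^2}{\lambda\Delta}\Big). \qquad ∎
$$

Together with (13), this shows that if $0<\Delta\le G\Lambda/5$, the worst-case excess risk is at least of order $\Delta\log(G\Lambda/\Delta)$, for all $T$, $\mathbf q$ and $\lambda$. This cost belongs to the algorithm and not to the learning problem. Averaged on-line gradient descent has expected excess risk at most $G\Lambda/\sqrt T+2\Delta$ on the same processes, by the on-line-to-batch argument of Cesa-Bianchi et al. (2004).

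## 5. Algorithms

In this section, we use the preceding bounds to choose the weights. We begin with zero discrepancy, where the leading constants can be found exactly. Let $\Lambda>0$ and $\mathcal E_*(\mathbf q)=\inf_\lambda\mathcal E(\mathbf q,\lambda,0)$.

**Corollary 7.** *As $T\to\infty$,*
$$
\mathcal E_*(\text{uniform})=\Big(\frac12+o(1)\Big)G\Lambda\sqrt{\frac{\log T}T},
\qquad
\inf_{\mathbf q}\mathcal E_*(\mathbf q)=(1+o(1))\frac{G\Lambda}{\sqrt T}.
$$
*The tapered window of length $T$ attains the second value.*

**Proof.** Theorem 2 with $\lambda=G\sqrt{S_\epsilon}/(2\Lambda)$ gives
$$
\mathcal E_*(\mathbf q)\le\tfrac12G\Lambda\sqrt{S_\epsilon}\,\Big(1+\sqrt{\epsilon/(2S_\epsilon)}\Big)^2. \tag{15}
$$
Now let $0<s\le\min\{1,S_\epsilon/(1+\rho_\epsilon/2)^2\}$. For $\lambda\Lambda\le G$, Theorem 4 gives
$$
\mathcal E(\mathbf q,\lambda,0)\ge\frac{\lambda\Lambda^2}2\Big(1-\frac s4\Big)+\frac{G^2s}{8\lambda}.
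$$
Minimizing over $\lambda$ and using (13) for larger values, we get
$$
\mathcal E_*(\mathbf q)\ge G\Lambda\min\Big\{\tfrac14,\ \tfrac12\sqrt{s(1-s/4)}\Big\}. \tag{16}
$$

For uniform weights, take $\epsilon=\sqrt{\log T}/T$. Then
$$
S_\epsilon=\frac1T\sum_{k=0}^{T-1}\frac1{k+\sqrt{\log T}}=(1+o(1))\frac{\log T}T,
$$
while $\rho_\epsilon\to0$ and $\epsilon/S_\epsilon\to0$. So (15) and (16) agree to first order.

For the tapered window, (5) and (15) give the upper bound $(1+o(1))G\Lambda/\sqrt T$. For an arbitrary $\mathbf q$, take $\epsilon=T^{-1/2}$. By Cauchy–Schwarz,
$$
\sqrt{TS_\epsilon}\ge\sum_{t=1}^T\frac{q_t}{\sqrt{Q_t+\epsilon}}\ge\int_0^1\frac{dy}{\sqrt{y+\epsilon}}=2-o(1).
$$
Since $\rho_\epsilon^2\le S_\epsilon/\epsilon$, we have
$$
\frac{1+\rho_\epsilon/2}{\sqrt{S_\epsilon}}\le\frac1{\sqrt{S_\epsilon}}+\frac1{2\sqrt\epsilon}\le\Big(\frac12+o(1)\Big)\sqrt T .
$$
Thus (16) applies with $s=(4-o(1))/T$, uniformly in $\mathbf q$. ∎

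Under drift, one usually gives more weight to more recent observations. The next result shows that every such rule is suboptimal in the worst case.

**Corollary 8.** *Let $G=\Lambda=1$, $0<\gamma\le1/3$ and $T\ge1/\gamma$. Consider the worst-case expected excess risk over processes with $d_t\le\gamma(T+1-t)$ for all $t$.*

1. *Its infimum over all $\mathbf q$ and $\lambda$ is of order $\gamma^{1/3}$, and a tapered window attains this order.*
2. *Its infimum over $\lambda$ and over weights with $q_1\le\cdots\le q_T$ is of order $(\gamma\log\frac1\gamma)^{1/3}$.*

**Proof.** At time $T+1-k$, a tapered window has hazard rate $2/(k+1)$ and a sliding window has hazard rate $1/k$. For either window of length $N$, it follows that $D_\epsilon\le2\gamma N$. With the best $\lambda$, Theorem 2 and (12) give the bounds
$$
O\big(N^{-1/2}+\gamma N\big)\qquad\text{and}\qquad O\big(\sqrt{(1+\log N)/N}+\gamma N\big),
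$$
respectively. The upper bounds follow by taking $N$ to be the integer part of $n_1=\gamma^{-2/3}$ and of $n_2=\gamma^{-2/3}\log^{1/3}\frac1\gamma$, respectively.

For the lower bounds, let $N=\lfloor n/4\rfloor$. By Cauchy–Schwarz, the last $N$ weights sum to at most $1/2$. Consider the deterministic losses $a|h-y_t|$ on $\mathbb R$, where
$$
a=\min\{1,\gamma(N+1)\},\qquad y_t=\Big(1-\frac{T+1-t}{N+1}\Big)_+ .
$$
The drift condition holds. At least half the weight lies on points with $y_t=0$, so $\widehat h=0$. The excess risk over $u=1$ is $a\ge\min\{1,\gamma n/4\}$. This proves the first claim when $n\ge n_1$, and the second when $n\ge n_2$.

For smaller $n$, use (13), (14) and Lemma 1. They give a lower bound of order $n^{-1/2}$ for all weights, and of order $\sqrt{(1+\log n)/n}$ for non-decreasing weights. Both expressions decrease in $n$, and they have the required orders at $n_1$ and $n_2$, respectively. ∎

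## 6. Conclusion

We determined the worst-case risk of weighted regularized minimization on non-mixing processes with small instantaneous discrepancies. Dependence replaces the weights by their hazard rates. A linear taper removes the resulting loss in the stability term, while no weighting removes the loss caused by a constant level of discrepancy.

Our upper bounds cover kernel methods with scalar outputs, but the constructions in Section 4 use vector-valued predictions. We do not know whether the same logarithms occur for support vector regression itself. We have also not treated weights that are chosen from the data.

## Appendix A. Proofs

The following is a weighted form of Hardy's inequality. The sequences $w_s$ and $c_k$ are those in the proof of Theorem 2.

**Lemma 9.** *For any real numbers $y_{-1},\ldots,y_{T-1}$,*
$$
\sum_{t=1}^Tq_t\Big(\sum_{k=-1}^{t-2}c_ky_k\Big)^2\le4\sum_{k=-1}^{T-1}c_ky_k^2 .
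$$

**Proof.** For $0\le a\le b$ with $b>0$, we have $(b-a)/\sqrt b\le2(\sqrt b-\sqrt a)$. Telescoping gives
$$
\sum_{k=-1}^{t-2}\frac{c_k}{\sqrt{w_{k+1}}}\le2\sqrt{w_{t-1}},
\qquad
\sum_{t=k+2}^Tq_t\sqrt{w_{t-1}}\le2\sqrt{Q_{k+1}+\epsilon}=\frac2{\sqrt{w_{k+1}}} .
$$
By Cauchy–Schwarz and the first inequality,
$$
\Big(\sum_{k\le t-2}c_ky_k\Big)^2\le2\sqrt{w_{t-1}}\sum_{k\le t-2}c_k\sqrt{w_{k+1}}\,y_k^2 .
$$
Multiply by $q_t$, sum over $t$, exchange the sums and apply the second inequality. ∎

**Proof of Corollary 3.** Let $u$ be the minimizer of $\mathcal L_1+\lambda\|\cdot\|^2$ over $H$, which is deterministic. As in (3), we have $\mathcal L_1(u)-\mathcal L_1(h)\le2\lambda\langle u,h-u\rangle$ for all $h\in H$, and $2\lambda\|u\|\le G$. Define
$$
\widetilde L(h,z)=L(h,z)+2\lambda\langle u,h-u\rangle,
$$
with path-dependent risks $\widetilde{\mathcal L}_t$. This loss is convex and $2G$-Lipschitz, and has the same discrepancies as $L$. The vector $u$ minimizes $\widetilde{\mathcal L}_1$, and $\widehat h$ minimizes $\sum_tq_t\widetilde L(h,Z_t)+\lambda\|h-u\|^2$.

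Let $W=\sum_tq_t\big(\widetilde L(u,Z_t)-\widetilde L(\widehat h,Z_t)\big)$. Since the weights sum to one,
$$
\mathcal L_{T+1}(\widehat h)-\sum_tq_tL(\widehat h,Z_t)
=\big[\widetilde{\mathcal L}_{T+1}(\widehat h)-\widetilde{\mathcal L}_{T+1}(u)\big]
+\Big[\mathcal L_{T+1}(u)-\sum_tq_tL(u,Z_t)\Big]+W .
$$
Write $\ell=\log(3/\delta)>1$ and $\bar d=\sum_tq_td_t\le(1+\epsilon)D_\epsilon\le2D_\epsilon$. We bound each of the three terms outside an event of probability at most $\delta/3$.

For the first term, apply Theorem 2 on $H-u$ with comparator $0$. By (12), this term is at most
$$
\frac{3G^2(\epsilon+S_\epsilon)}{2\lambda}+12\beta\ell+2D_\epsilon .
$$
The second term is at most $\bar d+M\|\mathbf q\|_2\sqrt{\ell/2}$, by the Azuma–Hoeffding inequality.

For $W$, we use the notation of the proof of Theorem 2, with $V=V_{-1}$. Inequality (3) with $h=u$ gives $2\lambda V\le\mathbb E'[W]$. Since $u$ minimizes $\widetilde{\mathcal L}_1$,
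$$
\widetilde{\mathcal L}_t(u)-\widetilde{\mathcal L}_t(m_{t-1})\le2(d_1+d_t).
$$
Apply (9) to $\widetilde L$, and then replace $\mathbf P'_t$ by $\mathbf P_t$. The linear part of $\widetilde L$ does not depend on $z$, so the replacement still costs at most $2G\tau_t\sqrt V$. Using (7),
$$
\mathbb E'[W]\le\sum_{t=1}^Tq_t\big(2Gv_t+2G\tau_t\sqrt V\big)+2\,\mathbb E'[d_1+\bar d]
\le K\sqrt V+2\,\mathbb E'[d_1+\bar d],
$$
where $K=2G\|\mathbf q\|_2(1+\sqrt{x/2})$. Moreover,
$$
K\sqrt V\le\lambda V+\frac{K^2}{4\lambda}\le\frac12\mathbb E'[W]+\frac{K^2}{4\lambda}.
$$
Since $\|\mathbf q\|_2^2\le\|\mathbf q\|_\infty$, it follows that
$$
\mathbb E'[W]\le\beta(4+2x)+4\,\mathbb E'[d_1+\bar d].
$$
By the argument following (6), $W\le6\beta\ell+4d_1+4\bar d$ with probability at least $1-\delta/3$. Adding the three bounds gives the result. ∎
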